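# Optimal Teaching of a Linear Behavior Cloning Agent: A Short Proof via Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Bharti, Wright, Singla and Zhu proved that their algorithm TIE finds a smallest set of demonstrations that teaches a realizable policy to a Linear Behavior Cloning (LBC) learner. Their proof rests on linear programming duality and on the generation of a pointed cone by its extreme rays. We prove the same theorem, for the same algorithm, with neither tool. The learner's version space determines a normalized margin function, and each vector kept by TIE is, up to scale, a gradient of that function. Beyond the definitions, the proof needs only that a linear function with a local minimum is zero. We also rederive the accompanying hardness and approximation results.

## 1 Motivation

An LBC learner turns each demonstrated state into strict linear inequalities on a weight vector. Since a few inequalities may imply all the rest, a teacher can often skip most states. The algorithm Teach using Iterative Elimination (TIE) of Bharti et al. [1] discards inequalities one at a time by a linear programming test. It then picks the fewest states that supply the survivors. The main theorem of [1] says that this is optimal, and its substance is the following question: **Why must every teaching set supply every surviving inequality?**

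**Example 1 (Three states).** Suppose that demonstrating a state forces $w\in\mathbb R^2$ to have positive inner product with the two vectors listed for it:

$$s_1:\ (1,-1),\ (1,0)\qquad s_2:\ (1,1),\ (1,\tfrac12)\qquad s_3:\ (\tfrac12,-\tfrac12),\ (\tfrac12,\tfrac12).$$

Together these inequalities define the cone $w_1>|w_2|$. Rescale each vector to have first coordinate 1. The smallest of the six inner products is then $w_1-|w_2|$. This number also says how far $w$ can move to the left before it leaves the cone, so it depends on the cone alone. Any demonstrations that produce the cone must therefore produce this function, and with it the two gradients $(1,\pm1)$. So the teacher needs either $s_3$ or both $s_1$ and $s_2$. We return to this instance in Section 4.

**Our Contributions:** We turn the reasoning of Example 1 into a complete proof of the main theorem of [1], stated below as Theorem 1. The proof consists of the identity (3) and three short steps, and it invokes no outside theorem. In particular, it uses no duality or separation, no extreme rays and no facets. The theorem and the algorithm are due to [1]. Section 5 compares the proofs and credits the ingredients.

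## 2 Problem Formulation

We use the model of [1].

### 2.1 The Linear Behavior Cloning Learner

The states $\mathcal S$ and actions $\mathcal A$ are finite sets, and $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is a feature map. A learner with weight $w$ may play, at state $s$, any mixture of the actions that maximize $\langle w,\phi(s,a)\rangle$. After seeing a set $D$ of state-action pairs, it may adopt any weight in the version space

$$\mathrm{VS}(D)=\{w\in\mathbb R^d:\langle w,\phi(s,a)-\phi(s,b)\rangle>0\ \text{ for all }(s,a)\in D,\ b\ne a\}.$$

### 2.2 The Teacher

The teacher has a target policy $\pi^\dagger:\mathcal S\to\mathcal A$. It selects $T\subseteq\mathcal S$ and shows $D_T=\{(s,\pi^\dagger(s)):s\in T\}$. We say that $T$ *teaches* if every $w\in\mathrm{VS}(D_T)$ makes $\pi^\dagger(s)$ the only maximizing action at every $s\in\mathcal S$. The *teaching dimension* is the least size of such a set $T$.

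**Assumption 1 (Realizability).** Some $w^\dagger\in\mathbb R^d$ makes $\pi^\dagger(s)$ the only maximizing action at every $s\in\mathcal S$.

Write

$$\Psi_T=\{\phi(s,\pi^\dagger(s))-\phi(s,b):s\in T,\ b\neq\pi^\dagger(s)\},\qquad \Psi=\Psi_{\mathcal S},$$

and for $U\subseteq\Psi$ let $\mathcal D(U)=\{w:\langle w,\psi\rangle>0\text{ for all }\psi\in U\}$. Then $\mathrm{VS}(D_T)=\mathcal D(\Psi_T)$, and $T$ teaches exactly when $\mathcal D(\Psi_T)\subseteq\mathcal D(\Psi)$. The reverse inclusion always holds, so

$$T\text{ teaches}\iff\mathcal D(\Psi_T)=\mathcal D(\Psi).\tag{1}$$

## 3 Algorithm and Analysis

### 3.1 Teaching as Matching a Margin Function

Since $\Psi$ is finite, we may scale $w^\dagger$ so that

$$0<\langle w^\dagger,\psi\rangle\le1\qquad\text{for all }\psi\in\Psi.\tag{2}$$

Put $\bar\psi=\psi/\langle w^\dagger,\psi\rangle$. Then $\langle w-tw^\dagger,\bar\psi\rangle=\langle w,\bar\psi\rangle-t$. Hence, for $U\subseteq\Psi$ and $w\in\mathbb R^d$,

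$$m_U(w):=\min_{\psi\in U}\langle w,\bar\psi\rangle=\sup\{t\in\mathbb R: w-tw^\dagger\in\mathcal D(U)\},\tag{3}$$

where both sides are $+\infty$ if $U$ is empty. We call $m_U$ the *margin function* of $U$. The right side of (3) shows that **$m_U$ depends on $U$ only through $\mathcal D(U)$.**

### 3.2 The Optimal Teaching Algorithm and Analysis

We restate TIE in our notation. The algorithm does not use $w^\dagger$ or the margin function.

> **Algorithm 1 (TIE [1]).**
>
> 1. Set $\mathcal X\leftarrow\Psi$.
> 2. For each $x\in\Psi$ in turn, in any order, compute
> $$v=\inf\{\langle w,x\rangle:\ \langle w,y\rangle\ge1\text{ for all }y\in\mathcal X\setminus\{x\}\},\tag{4}$$
> and delete $x$ from $\mathcal X$ if $v>0$. Call the final set $\Psi^*$.
> 3. For each $s\in\mathcal S$, let $V_s=\{x\in\Psi^*:\Psi_{\{s\}}\text{ contains a positive multiple of }x\}$.
> 4. Call $T\subseteq\mathcal S$ a *cover* if $\bigcup_{s\in T}V_s=\Psi^*$. Find a smallest cover $T^*$ and return $D^*=D_{T^*}$.

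A large multiple of $w^\dagger$ is feasible in (4), and $\mathcal S$ is a cover, so the algorithm is well defined. The value $v=-\infty$ is allowed.

**Theorem 1 (Teaching Dimension [1]).** *Let $(\mathcal S,\mathcal A,\phi,\pi^\dagger)$ satisfy Assumption 1. A set of states teaches if and only if it is a cover. Consequently the output $D^*$ of Algorithm 1 is a smallest demonstration set that teaches $\pi^\dagger$, and its size is the teaching dimension.*

**Proof.**

*Step 1: deletions preserve the version space.* Suppose that $x$ is deleted from $\mathcal X$, and let $w\in\mathcal D(\mathcal X\setminus\{x\})$. For large $c>0$, the vector $cw$ is feasible in (4), so $\langle cw,x\rangle\ge v>0$. Thus $\mathcal D(\mathcal X\setminus\{x\})=\mathcal D(\mathcal X)$. Applying this to each deletion gives $\mathcal D(\Psi^*)=\mathcal D(\Psi)$.

*Step 2: every cover teaches.* If $T$ is a cover, then $\Psi_T$ contains a positive multiple of each member of $\Psi^*$. Hence $\mathcal D(\Psi_T)\subseteq\mathcal D(\Psi^*)=\mathcal D(\Psi)$.

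*Step 3: every teaching set is a cover.* Let $T$ teach, and let $x\in\Psi^*$. When $x$ was tested, we had $v\le0<\langle w^\dagger,x\rangle$. So some $u$ feasible in (4) satisfies $\langle u,x\rangle<\langle w^\dagger,x\rangle$. Every other $y\in\Psi^*$ was in $\mathcal X$ at that time, so $\langle u,y\rangle\ge1\ge\langle w^\dagger,y\rangle$ by (2). Dividing, we get

$$\langle u,\bar x\rangle<1\le\langle u,\bar y\rangle\qquad\text{for all }y\in\Psi^*\setminus\{x\}.\tag{5}$$

By (1) and Step 1, $\mathcal D(\Psi_T)=\mathcal D(\Psi^*)$. So (3) and the finitely many strict inequalities in (5) give

$$m_{\Psi_T}(w)=m_{\Psi^*}(w)=\langle w,\bar x\rangle\qquad\text{for all }w\text{ near }u.$$

In particular $m_{\Psi_T}(u)$ is finite, so some $\psi\in\Psi_T$ attains it. The linear function $w\mapsto\langle w,\bar\psi-\bar x\rangle$ is then zero at $u$ and nonnegative near $u$. Its gradient must vanish, so $\bar\psi=\bar x$. Thus $\psi$ is a positive multiple of $x$, and $x\in V_s$ for some $s\in T$. ∎

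This completes the proof of the main theorem, and nothing below is needed for it. We next record the two complexity results that accompany it in [1]. The reduction is that of [1], with integer points on a parabola in place of points on a circle.

**Theorem 2 (Hardness [1]).** *It is NP-hard to compute a smallest teaching set, even for realizable instances with integer features in $\mathbb R^3$.*

**Proof.** We reduce from minimum set cover, which is NP-hard [11]. Let $C_1,\dots,C_n$ be nonempty sets with union $\{1,\dots,N\}$. Put $k=\max_s|C_s|$ and $p_j=(1,j,j^2)$. Take $\mathcal S=\{1,\dots,n\}$, $\mathcal A=\{0,\dots,k\}$, $\pi^\dagger\equiv0$ and $\phi(s,0)=0$. Let $\phi(s,1),\dots,\phi(s,k)$ list the vectors $-p_j$ for $j\in C_s$, with repetitions if needed. This instance has polynomial size and is realized by $w^\dagger=(1,0,0)$.

If the sets $C_s$ with $s\in T$ cover $\{1,\dots,N\}$, then $\Psi_T=\Psi$, so $T$ teaches. If they miss an element $i$, take $w=(i^2,-2i,1)$. Since $\langle w,p_j\rangle=(j-i)^2$, we have $w\in\mathcal D(\Psi_T)\setminus\mathcal D(\Psi)$, so $T$ does not teach. ∎

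**Corollary 3 (Approximating Optimal Teaching [1]).** *Suppose that Assumption 1 holds and $|\mathcal A|\ge2$. With greedy set cover in line 4, Algorithm 1 returns a teaching set of size at most $(1+\ln(|\mathcal A|-1))\,|D^*|$.*

**Proof.** When all sets have at most $k$ elements, the greedy cover has at most $\sum_{i=1}^k1/i\le1+\ln k$ times the minimum size [5]. Distinct members of $\Psi^*$ are not positive multiples of each other, since otherwise the one tested first would have had $v>0$. Hence $|V_s|\le|\mathcal A|-1$, and Theorem 1 gives the claim. ∎

The greedy variant solves at most $|\mathcal S|(|\mathcal A|-1)$ linear programs, so it runs in polynomial time for rational features. In [1] the factor is written $\log(|\mathcal A|-1)$. This must be read as an order of growth, since it vanishes when $|\mathcal A|=2$.

## 4 A Worked Example

In Example 1, take $w^\dagger=(1,0)$ and write $x=(1,1)$ and $y=(1,-1)$. Let TIE test these two vectors last.

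**Elimination.** The vectors of $s_3$ are $y/2$ and $x/2$, so they have $v\ge\frac12$. The vectors $(1,0)$ and $(1,\frac12)$ are convex combinations of $x$ and $y$, so they have $v\ge1$. All four are deleted. In the test of $x$, the point $u=(0,-1)$ is feasible with objective $-1$, so $x$ stays. By symmetry $y$ stays too.

**Optimal Teaching.** Near $u$, the margin function is $w_1+w_2$. Its gradient is $x$, so every teaching set must supply a positive multiple of $x$, and likewise of $y$. We have $V_{s_1}=\{y\}$, $V_{s_2}=\{x\}$ and $V_{s_3}=\{x,y\}$. TIE therefore teaches with $s_3$ alone, although it deleted both vectors of that state.

## 5 Related Work

The teaching dimension, and its link to set cover for finite classes, go back to Goldman and Kearns [9]. Theorem 1 is due to Bharti et al. [1] and also appears in their conference paper [2]. Earlier, Brown and Niekum [4] combined the removal of redundant halfspaces with set cover to teach inverse reinforcement learners. Larian et al. [13] extend that approach to several environments. For examples that give one inequality each, the indispensable ones were studied in [3, 7, 12].

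We know of two earlier routes to Theorem 1.

* **Extreme rays.** The proof in [1] analyzes the dual of (4) in three cases, to show that the test detects membership in a finitely generated cone. It deduces that $\Psi^*$ represents the extreme rays of the cone generated by $\Psi$. It then quotes that these rays generate the cone, and applies duality again to show that no ray can be omitted.
* **Facets.** Classically, a full-dimensional polyhedron has only one irredundant system of inequalities, up to positive scaling [15, Chapter 8]. The usual proof constructs a boundary point for each inequality, matches inequalities with facets, and recovers each inequality from the affine hull of its facet. To apply this result to TIE, one must also pass between the open cone, its closure and the program (4).

Step 3 is a form of that classical uniqueness statement, which we do not claim as new. The saving comes from comparing two functions instead of the boundaries of two cones. The functions can be compared directly at the point $u$ supplied by the test, and no structure theory of the cone is needed.

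The ingredients are also known. The right side of (3) is, up to sign, the scalarization functional of Gerth and Weidner [8], and it is the function $\lambda_{\min}$ used by Renegar [14]. A similar ratio test underlies the ray shooting in Clarkson's redundancy removal algorithm [6]. The idea that a linear piece is indispensable if it is strictly best at some point is familiar from the pruning of value functions in partially observable planning [10]. Our contribution is to combine these ideas into a direct analysis of TIE.

## 6 Conclusion

TIE preserves the version space, and the version space fixes the margin function. Each survivor gives a linear piece of that function, so every teaching set must supply it. Teaching sets are therefore exactly the covers over which TIE minimizes.

## References

[1] S. K. Bharti, S. Wright, A. Singla and X. Zhu. Optimally teaching a linear behavior cloning agent. arXiv:2311.15399, 2023.

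[2] S. Bharti, S. Wright, A. Singla and X. Zhu. On the complexity of teaching a family of linear behavior cloning learners. *NeurIPS*, 2024.

[3] M. Anthony, G. Brightwell and J. Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Applied Mathematics* 61, 1995.

[4] D. S. Brown and S. Niekum. Machine teaching for inverse reinforcement learning: Algorithms and applications. *AAAI*, 2019.

[5] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4, 1979.

[6] K. L. Clarkson. More output-sensitive geometric algorithms. *FOCS*, 1994.

[7] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* EC-14, 1965.

[8] C. Gerth and P. Weidner. Nonconvex separation theorems and some applications in vector optimization. *Journal of Optimization Theory and Applications* 67, 1990.

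[9] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences* 50, 1995.

[10] L. P. Kaelbling, M. L. Littman and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence* 101, 1998.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[12] A. Kumar, A. Singla, Y. Yue and Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

[13] A. Larian, Q. Lin, C. Z. Wu and D. S. Brown. Multi-modal, multi-environment machine teaching for robust reward learning. arXiv:2607.08647, 2026.

[14] J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM Journal on Optimization* 26, 2016.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

## Appendix: Recovering the Extreme Rays

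Theorem 1 does not need the geometric description of $\Psi^*$ given in [1], but the margin function recovers it too.

**Proposition 4.** *Under Assumption 1, $\Psi^*$ consists of exactly one vector from each extreme ray of the cone generated by $\Psi$.*

**Proof.** We may assume that $\Psi\neq\emptyset$. By Step 1 and (3), $m_{\Psi^*}=m_\Psi$. In particular, $K=\operatorname{conv}\{\bar x:x\in\Psi^*\}$ is nonempty.

Suppose that $\bar\psi\notin K$ for some $\psi\in\Psi$. Let $p$ be the point of $K$ nearest to $\bar\psi$, and put $w=p-\bar\psi$. Then $\langle w,q\rangle\ge\langle w,p\rangle>\langle w,\bar\psi\rangle$ for all $q\in K$. This gives $m_{\Psi^*}(w)>m_\Psi(w)$, a contradiction. Hence $\Psi$ generates the cone over $K$.

Since $K$ lies in the hyperplane $\langle w^\dagger,\cdot\rangle=1$, the extreme rays of this cone are the rays through the extreme points of $K$. By the definition of $K$, each extreme point is $\bar x$ for some $x\in\Psi^*$. Conversely, (5) shows that these points $\bar x$ are distinct and that each is the unique minimizer on $K$ of a linear function. Each is therefore an extreme point. ∎
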